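\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{A globally convergent diagonal semi-smooth Newton method for the nearest correlation matrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Armijo, Bello-Cruz and Haeser proposed a semi-smooth Newton iteration for the nearest correlation matrix problem in which every linear system is diagonal. Their convergence theorems do not cover this iteration. We show that it can cycle, and that it can fail on data arbitrarily close to a correlation matrix. We then prove that one change, taking the minimum of the update over all ranks, makes it converge for every input and every starting point, with no line search and no additional spectral decomposition. The same holds for every semidefinite least squares problem with a bounded, strictly feasible constraint set, once the constraints are written in a suitable basis. For a matrix $G$ with unit diagonal, the half-step version started at $G$ finds the nearest correlation matrix to relative accuracy $\varepsilon$ in $\lceil 48(1+\|G-\Id\|_2)\ln(1/\varepsilon)\rceil$ iterations, in any dimension and without strict complementarity. The proofs rest on a sharp trace inequality of Golden--Thompson type for the projection onto the semidefinite cone.
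\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The subject of this paper is the projection equation
\begin{equation}\label{eq:proj}
F(y):=\A\big(X(y)_+\big)-b=0,\qquad X(y):=G+\A^*y,
\end{equation}
where $G$ belongs to the space $\sym^n$ of real symmetric matrices, $b\in\R^m$, $\A(Y)=(\langle A_i,Y\rangle)_{i=1}^m$ with $A_i\in\sym^n$, and $X_+$ is the projection of $X$ onto the positive semidefinite cone $\sym^n_+$. If $y$ solves \eqref{eq:proj}, then $X(y)_+$ solves the semidefinite least squares problem
\begin{equation}\label{eq:sdls}
\begin{matrix}
\text{min} & f(Y):=\frac12\|Y-G\|^2,\\
\text{s.t.} & \A(Y)=b,\quad Y\in\sym^n_+.
\end{matrix}
\end{equation}
The best known instance is the \emph{nearest correlation matrix problem}, in which $\A=\diag$ and $b=e$ is the vector of ones. Higham \cite{Higham} solved it by alternating projections with Dykstra's correction, and Malick \cite{Malick} identified that method with the gradient iteration $y\mapsto y-F(y)$. Qi and Sun \cite{QiSun} gave a semi-smooth Newton method with local quadratic convergence, later refined in \cite{BH}. It solves a dense linear system at each step and relies on a line search for global convergence. See \cite{HM,NP} for surveys.

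Armijo, Bello-Cruz and Haeser \cite{ABH} looked for a Newton method that needs neither a linear solver nor a line search. Let $V(X)$ be the orthogonal projector onto the span of the eigenvectors of $X$ with positive eigenvalues, so that $X_+=V(X)X$. Let $\hat G$ be $G$ with its diagonal set to zero. Freezing the projector in the equation $\diag(V(X)X)=e$ leads to their iteration
\begin{equation}\label{eq:abh}
X^{k+1}_{ii}=\frac{1-(V(X^k)\hat G)_{ii}}{V(X^k)_{ii}},\qquad i=1,\dots,n,
\end{equation}
in which the off-diagonal part of $X^k$ is always $\hat G$. In some of their largest experiments it was faster than the method of \cite{QiSun}.

The theory in \cite{ABH} does not decide whether \eqref{eq:abh} converges. It requires $\|Q-\Id\|<1$ for the operator $Q=\left(\begin{smallmatrix}\Id&\A^*\\ \A&0\end{smallmatrix}\right)$, which the zero block rules out. In addition, multiplication by $V(X)$ is in general not a Clarke Jacobian of the projection, so the local theory of semi-smooth Newton methods does not apply either. The later method \cite{ABH26} of the same authors uses a line search.

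We show that \eqref{eq:abh} can fail, and that a method with the desired properties is nevertheless very close to it. Let $V_j(X)$ be the projector onto the span of $j$ leading eigenvectors of $X$. Iteration \eqref{eq:abh} uses the single rank $j=\rank X^k_+$. We let every coordinate choose its own rank:
\begin{equation}\label{eq:min}
X^{k+1}_{ii}=\min_{j\,:\,V_j(X^k)_{ii}>0}\ \frac{1-(V_j(X^k)\hat G)_{ii}}{V_j(X^k)_{ii}},\qquad i=1,\dots,n.
\end{equation}
Once the spectral decomposition of $X^k$ is known, this takes $O(n^2)$ operations. It is the case $\omega=1$ of an iteration for \eqref{eq:proj} with a relaxation parameter $\omega\in(0,1]$. Our results are the following.
\begin{itemize}
\item[(i)] The new iteration converges for every $G$, every starting point and every $\omega\in(0,1]$. This holds for the nearest correlation matrix problem and, after a change of basis in the constraints, for any problem \eqref{eq:sdls} whose feasible set is bounded and contains a positive definite matrix (Theorem~\ref{thm:global}).
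\item[(ii)] For the nearest correlation matrix problem with $\omega=\frac12$ and $\diag(X^0)\le e$, every step multiplies the dual error by at most $1-1/(24(1+\|\hat G\|_2))$ (Theorem~\ref{thm:rate}). The factor does not otherwise depend on the dimension, the starting point or the solution. Its order in $\|\hat G\|_2$ is exact for this method, and no bound of this form holds for alternating projections (Examples~\ref{ex:two} and~\ref{ex:star}). Used as a safeguard, the step gives the Newton method of Qi and Sun the same global rate (Corollary~\ref{cor:newton}).
\item[(iii)] Under strict complementarity, \eqref{eq:min} coincides with \eqref{eq:abh} after finitely many steps, and \eqref{eq:abh} is locally linearly convergent (Theorem~\ref{thm:local}).
\item[(iv)] Started at $X^0=G$, iteration \eqref{eq:abh} can approach a cycle of period four when $n=4$. In higher dimension it can fail for matrices with unit diagonal and off-diagonal entries in $(-1,1)$ that are arbitrarily close to a correlation matrix (Theorem~\ref{thm:cycle}).
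\end{itemize}
We know of no earlier global linear rate for the nearest correlation matrix problem with an explicit constant that depends on $\|\hat G\|_2$ alone.

The closest relatives of \eqref{eq:min} come from entropy maximization. If the positive part is replaced by the exponential, our step becomes the iteration of Archakov and Hansen \cite{AH} and the noncommutative matrix scaling of Lindsey \cite{Lindsey}. These, like the quantum iterative scaling of Ji \cite{Ji}, are matrix forms of the method of Darroch and Ratcliff \cite{DR}. In \cite{Lindsey,Ji}, descent comes from the Golden--Thompson inequality or a strengthening of it, and we borrow the strategy of bounding the dual function by a separable one. Kumar and Meka \cite[Theorem~9]{KM} have extended the Golden--Thompson inequality to all functions with convex second derivative; see also Hein\"avaara \cite{Hein} for free convolution. The function $t_+^2$, which governs least squares, is outside that class, and their inequality is false for it. Theorem~\ref{thm:trace} supplies a substitute. It loses a factor of two, which is exactly the loss that a full step can tolerate.

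After the preliminaries, Section~\ref{sec:trace} proves the trace inequality. Section~\ref{sec:method} defines the method and proves its global convergence. Section~\ref{sec:ncm} contains the rates for the nearest correlation matrix problem, and Section~\ref{sec:examples} the counterexamples.

\subsection{Notations and preliminaries}

On $\sym^n$ we use $\langle A,B\rangle=\tr(AB)$, the Frobenius norm $\|\cdot\|$, the spectral norm $\|\cdot\|_2$ and the semidefinite order $\preceq$. The diagonal of $X$ is the vector $\diag(X)$, and $\Diag(v)$ is the diagonal matrix with diagonal $v$. For $t\in\R$ let $t_+=\max\{t,0\}$ and $t_-=t_+-t$. Spectral decompositions are written
\[
X=\sum_{a=1}^n\lambda_au_au_a^T,\qquad \lambda_1\ge\dots\ge\lambda_n,
\]
and $X_\pm=\sum_a(\lambda_a)_\pm u_au_a^T$. By Moreau's decomposition, $X=X_+-X_-$, $X_+X_-=0$, and
\begin{equation}\label{eq:moreau}
\|X_+\|\le\|X+M\|\quad\text{for all }M\succeq0,\quad\text{with equality only if }X+M=X_+.
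\end{equation}

We study problem \eqref{eq:sdls} under the following assumption.
\begin{itemize}
\item[(A)] The matrices $A_1,\dots,A_m$ are linearly independent and positive semidefinite, $\sum_iA_i\preceq\Id$, and some feasible matrix is positive definite.
\end{itemize}
In particular $b_i>0$ for all $i$. The nearest correlation matrix problem satisfies (A) as it stands.

Any problem \eqref{eq:sdls} whose feasible set is bounded and contains a positive definite matrix can be brought to this form. Indeed, boundedness gives $\ker\A\cap\sym^n_+=\{0\}$, so by separation the range of $\A^*$ contains a positive definite matrix. The positive definite matrices in that range form a relatively open set and therefore contain a basis of it. We write the constraints in this basis and scale it so that $\sum_iA_i\preceq\Id$.

The dual function $\theta(y)=\frac12\|X(y)_+\|^2-b^Ty$ is convex and differentiable, with $\nabla\theta=F$; see \cite{Malick}. We record the standard duality relations in the form that we need.

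\begin{lemma}[Duality gap]\label{lem:dual}
Assume {\rm(A)}. Then $\theta$ has compact sublevel sets, and $X(\overline y)_+$ is the solution $\overline Y$ of \eqref{eq:sdls} for every minimizer $\overline y$ of $\theta$. Put $\E(y)=\theta(y)-\min\theta$. For every feasible $Y$ and every $y\in\R^m$,
\begin{equation}\label{eq:gap}
\Delta(Y,y):=\tfrac12\|Y-X(y)_+\|^2+\langle X(y)_-,Y\rangle=f(Y)-f(\overline Y)+\E(y).
\end{equation}
In particular, $\frac12\|X(y)_+-\overline Y\|^2\le\E(y)\le\Delta(Y,y)$.
\end{lemma}

\begin{proof}
Since $b^Ty=\langle X(y)-G,Y\rangle$, expanding the squares gives $\Delta(Y,y)=f(Y)+\theta(y)-\frac12\|G\|^2$. Take $Y$ positive definite. An upper bound on $\theta(y)$ then bounds both $X(y)_+$ and $X(y)_-$, and hence $y$. So $\theta$ has a minimizer $\overline y$, and $F(\overline y)=0$. The matrix $X(\overline y)_+$ is feasible and $\Delta(X(\overline y)_+,\overline y)=0$. As $\Delta\ge0$, this matrix is optimal, and \eqref{eq:gap} follows by subtraction. The lower bound on $\E(y)$ is obtained with $Y=\overline Y$.
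\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the projection mapping onto the semidefinite cone}\label{sec:trace}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we bound the projection of $X+\sum_ih_iA_i$ using only the spectral decomposition of $X$. Given $X\in\sym^n$ and $A_i\succeq0$, put
\begin{equation}\label{eq:phi}
w_{ia}=u_a^TA_iu_a\ge0,\qquad \phi_i(t)=\langle A_i,(X+t\Id)_+\rangle=\sum_{a=1}^nw_{ia}(\lambda_a+t)_+ .
\end{equation}

\begin{theorem}[Separable upper bound]\label{thm:trace}
Let $X\in\sym^n$, let $A_1,\dots,A_m\succeq0$ satisfy $\sum_iA_i\preceq\Id$, and let $H=\sum_ih_iA_i$ with $h\in\R^m$. Put $\delta_{ia}=(\lambda_a+h_i)_+-(\lambda_a)_+$. Then
\begin{equation}\label{eq:trace}
\tfrac12\|(X+H)_+\|^2-\tfrac12\|X_+\|^2\ \le\ \sum_{i,a}w_{ia}\,\delta_{ia}\,(\lambda_a+h_i)_+\ \le\ \sum_{i}h_i\,\phi_i(h_i).
\end{equation}
The first inequality is strict unless $\phi_i(h_i)=\phi_i(0)$ for every $i$.
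\end{theorem}

\begin{proof}
If $\lambda_a+h_i>0$, then $\delta_{ia}=h_i-(\lambda_a)_-\le h_i$. This gives the second inequality.

For the first, append $A_0=\Id-\sum_iA_i$ with $h_0=0$. This changes no term of \eqref{eq:trace}, so we may assume that $\sum_iA_i=\Id$. All matrices in this proof are written in the basis $u_1,\dots,u_n$. Let $K_a=\sum_i\delta_{ia}A_i$, and define $R,M\in\sym^n$ by
\[
R_{al}=(K_a)_{al},\qquad M_{al}=\sum_i(\lambda_a+h_i)_-\,(A_i)_{al}\qquad\text{for }a\le l.
\]
We have $\delta_{ia}-(\lambda_a+h_i)_-=h_i-(\lambda_a)_-$. Together with $\sum_iA_i=\Id$, this gives $R-M=H-X_-$, that is,
\begin{equation}\label{eq:split}
X+H+M=X_++R.
\end{equation}

The matrix $M$ is positive semidefinite. To see this, note that the ordering of the eigenvalues gives $(\lambda_a+h_i)_-=\min\{(\lambda_a+h_i)_-,(\lambda_l+h_i)_-\}$ for $a\le l$. Hence
\[
M=\sum_i\int_0^\infty E_{i,s}A_iE_{i,s}\,ds\succeq0,
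\]
where $E_{i,s}$ is the diagonal projector onto the indices $a$ with $(\lambda_a+h_i)_->s$. By \eqref{eq:moreau} and \eqref{eq:split},
\begin{equation}\label{eq:t1}
\tfrac12\|(X+H)_+\|^2\le\tfrac12\|X_++R\|^2=\tfrac12\|X_+\|^2+\sum_{i,a}w_{ia}\delta_{ia}(\lambda_a)_++\tfrac12\|R\|^2 .
\end{equation}
Next,
\begin{equation}\label{eq:t2}
\tfrac12\|R\|^2=\sum_a\Big(\tfrac12\big((K_a)_{aa}\big)^2+\sum_{l>a}\big((K_a)_{al}\big)^2\Big)\le\sum_a\|K_au_a\|^2 .
\end{equation}
Finally, $\sum_i\delta_{ia}^2A_i-K_a^2=\sum_i(\delta_{ia}\Id-K_a)A_i(\delta_{ia}\Id-K_a)\succeq0$, so that
\begin{equation}\label{eq:t3}
\|K_au_a\|^2\le\sum_iw_{ia}\delta_{ia}^2\qquad\text{for every }a.
\end{equation}
Since $(\lambda_a)_++\delta_{ia}=(\lambda_a+h_i)_+$, the estimates \eqref{eq:t1}--\eqref{eq:t3} prove the first inequality.

Suppose that it is an equality. Then \eqref{eq:t1}--\eqref{eq:t3} are all equalities. From \eqref{eq:t1} and \eqref{eq:moreau} we get $X_++R\succeq0$. From \eqref{eq:t2} we get $(K_a)_{al}=0$ for $l\le a$. In particular $R$ has zero diagonal, so $X_++R\succeq0$ forces column $l$ of $R$ to vanish whenever $\lambda_l\le0$.

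We claim that $R=0$. Otherwise, let $l$ be the largest index of a nonzero column. Then $\lambda_l>0$, and $(K_l)_{lj}=R_{lj}=0$ for $j>l$, so $K_lu_l=0$. Equality in \eqref{eq:t3} gives $w_{il}\delta_{il}^2=0$ for all $i$. Because $\lambda_l>0$, we have $\delta_{il}=0$ only if $h_i=0$. Thus, for each $i$, either $A_iu_l=0$ or $\delta_{ia}=0$ for all $a$. It follows that $K_au_l=0$ for all $a$, so column $l$ of $R$ vanishes, a contradiction.

Hence $R=0$, and equality in \eqref{eq:t2} and \eqref{eq:t3} gives $w_{ia}\delta_{ia}=0$ for all $i$ and $a$. Therefore $\phi_i(h_i)-\phi_i(0)=\sum_aw_{ia}\delta_{ia}=0$.
\end{proof}

The Golden--Thompson inequality $\tr e^{X+H}\le\tr(e^Xe^H)$ can be written as $\tr e^{X+H}\le\sum_{i,a}(u_a^Tv_i)^2e^{\lambda_a+h_i}$, where $H=\sum_ih_iv_iv_i^T$ is a spectral decomposition. The following special case of Theorem~\ref{thm:trace} is its analogue for the projection.

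\begin{corollary}\label{cor:gt}
For all $X,H\in\sym^n$, with spectral decompositions as above,
\[
\|(X+H)_+\|^2\le2\sum_{i,a}(u_a^Tv_i)^2(\lambda_a+h_i)_+^2 .
\]
No constant smaller than $2$ is valid in all dimensions.
\end{corollary}

\begin{proof}
Replacing $(X,H)$ by $(X-s\Id,H+s\Id)$ changes neither side, so we may assume $X\preceq0$. The claim is then the first inequality in \eqref{eq:trace} with $A_i=v_iv_i^T$.

For sharpness, take $X=-L\Diag(1,\dots,n)$ and $H=\frac1nee^T-X$, so that the left side equals $1$. As $L\to\infty$, we can label the eigenpairs of $H$ so that $h_i=Li+\frac1n+o(1)$ and $v_i$ tends to the $i$-th coordinate vector $u_i$. Then $\lambda_a+h_i>0$ exactly when $i\ge a$, and $(\lambda_a+h_i)u_a^Tv_i=u_a^T(X+H)v_i\to\frac1n$. So the sum tends to $(n+1)/(2n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A diagonal Newton method for semidefinite least squares}\label{sec:method}
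%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we assume (A) and fix $\omega\in(0,1]$. Given $y\in\R^m$, form the functions \eqref{eq:phi} with $X=X(y)$, so that $F_i(y)=\phi_i(0)-b_i$. Each $\phi_i$ is continuous, vanishes for very negative $t$, is strictly increasing where it is positive, and tends to infinity. As $b_i>0$, there is a unique number $h_i=h_i(y)$ such that
\begin{equation}\label{eq:step}
\phi_i(h_i)=(1-\omega)\phi_i(0)+\omega b_i=\phi_i(0)-\omega F_i(y).
\end{equation}
It has the sign of $-F_i(y)$. Our method is the iteration
\begin{equation}\label{eq:iter}
y^{k+1}=y^k+h(y^k),\qquad X^k=X(y^k),\qquad k\in\N .
\end{equation}

The step has a closed form. Since $\phi_i(t)=\max_{0\le j\le n}\sum_{a\le j}w_{ia}(\lambda_a+t)$, we have
\begin{equation}\label{eq:closed}
h_i=\min_j\ \frac{(1-\omega)\phi_i(0)+\omega b_i-\sum_{a\le j}w_{ia}\lambda_a}{\sum_{a\le j}w_{ia}},
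\end{equation}
where $j$ runs over the indices with a positive denominator. Given the weights $w_{ia}$, cumulative sums produce $h$ in $O(mn)$ operations.

For the nearest correlation matrix problem, $w_{ia}=(u_a)_i^2$. The denominator in \eqref{eq:closed} is then $V_j(X)_{ii}$, and $\sum_{a\le j}w_{ia}\lambda_a=V_j(X)_{ii}X_{ii}+(V_j(X)\hat G)_{ii}$. So \eqref{eq:iter} with $\omega=1$ is \eqref{eq:min}. In the same notation, \eqref{eq:abh} reads
\begin{equation}\label{eq:abh2}
y_i^{k+1}=y_i^k-\frac{F_i(y^k)}{V(X^k)_{ii}} .
\end{equation}
Thus \eqref{eq:abh} takes one Newton step from $t=0$ on each scalar equation $\phi_i(t)=1$, whereas \eqref{eq:min} solves these equations exactly.

\begin{theorem}[Global convergence]\label{thm:global}
Assume {\rm(A)} and let $\omega\in(0,1]$. For every $y\in\R^m$,
\begin{equation}\label{eq:descent}
\theta(y+h(y))\le\theta(y)-(1-\omega)\sum_i|h_i(y)F_i(y)|,
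\end{equation}
and the inequality is strict unless $F(y)=0$. For every $y^0\in\R^m$, the sequence \eqref{eq:iter} is bounded, its accumulation points solve \eqref{eq:proj}, and $X^k_+$ converges to the solution $\overline Y$ of \eqref{eq:sdls}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:trace} and \eqref{eq:step},
\[
\theta(y+h)-\theta(y)\le\sum_ih_i\big(\phi_i(h_i)-b_i\big)=(1-\omega)\sum_ih_iF_i(y).
\]
This is \eqref{eq:descent}, because $h_iF_i(y)\le0$. If $F_i(y)\ne0$ for some $i$, then $\phi_i(h_i)\ne\phi_i(0)$, and the inequality is strict.

The map $h$ is continuous. Indeed, for $\varepsilon>0$ the right side of \eqref{eq:step} lies strictly between $\phi_i(h_i-\varepsilon)$ and $\phi_i(h_i+\varepsilon)$. With $h_i$ held fixed, all three quantities are continuous in $y$, so these inequalities persist at nearby points.

We conclude by Zangwill's argument \cite{Zangwill}. The values $\theta(y^k)$ are nonincreasing, so by Lemma~\ref{lem:dual} they converge and $\{y^k\}$ is bounded. At an accumulation point $z$, continuity gives $\theta(z+h(z))=\lim_k\theta(y^k)=\theta(z)$. Hence $F(z)=0$ and $z$ minimizes $\theta$. So $\E(y^k)\to0$, and $X^k_+\to\overline Y$ by Lemma~\ref{lem:dual}.
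\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The nearest correlation matrix problem}\label{sec:ncm}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $\A=\diag$ and $b=e$. Equation \eqref{eq:proj} then has a unique solution $\overline y$, because the diagonal of the identity $X(\overline y)\overline Y=\overline Y^2$ gives $\overline y=\diag(\overline Y^2-G\overline Y)$. By Theorem~\ref{thm:global}, $y^k\to\overline y$. We now estimate the speed of convergence. Write
\[
g=\|\hat G\|_2,\qquad d=\diag(X(y)),\qquad \Omega=\{y\in\R^n\mid d_i\le1+g/2\text{ for all }i\}.
\]

For fixed $i$, the weights $w_{ia}=(u_a)_i^2$ form a probability distribution on the eigenvalues of $X(y)$. Its mean is $d_i$ and its variance is $\sum_{j\ne i}G_{ij}^2\le g^2$. Therefore
\begin{equation}\label{eq:dev}
\sum_aw_{ia}(\lambda_a-d_i)_+=\tfrac12\sum_aw_{ia}|\lambda_a-d_i|\le g/2,
\end{equation}
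and consequently
\begin{equation}\label{eq:phibounds}
d_i+t\le\phi_i(t)\le(d_i+t)_++g/2\qquad\text{for all }t\in\R.
\end{equation}

We need two lemmas. The first shows that the step is long in the coordinates where the diagonal is very negative.

\begin{lemma}\label{lem:step}
For $\omega\in(0,1]$, $y\in\R^n$ and every $i$,
\[
\omega|F_i(y)|\le|h_i(y)|\qquad\text{and}\qquad\omega\,(d_i)_-\,|F_i(y)|\le(1+g/2)\,|h_i(y)|.
\]
If $\omega\ge\frac12$ and $y\in\Omega$, then $y+h(y)\in\Omega$.
\end{lemma}

\begin{proof}
Let $\pi\le1$ be the sum of the weights $w_{ia}$ with $\lambda_a>-(h_i)_+$. Between $0$ and $h_i$ the slope of $\phi_i$ is at most $\pi$, so \eqref{eq:step} gives $\omega|F_i|\le\pi|h_i|$. This proves the first inequality.

Put $s=-d_i-(h_i)_+$. Every index counted in $\pi$ has $\lambda_a-d_i>s$, so $\pi s_+\le g/2$ by \eqref{eq:dev}. Hence $\omega|F_i|s_+\le|h_i|g/2$. Moreover $h_i>0$ implies $-1\le F_i<0$, so $\omega|F_i|(h_i)_+\le|h_i|$. Since $(d_i)_-\le s_++(h_i)_+$, the second inequality follows.

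If $y\in\Omega$, then \eqref{eq:phibounds} gives $\phi_i(0)\le1+g$ and $d_i+h_i\le\phi_i(h_i)\le1+(1-\omega)g$. This proves the last claim.
\end{proof}

The second lemma bounds the duality gap by the residual. It uses the customary rescaling to unit diagonal \cite{BH,HM}, applied only to the diagonal entries that are not small. Given $y$, let $P=X(y)_+$, $p_i=P_{ii}=1+F_i(y)$ and $\mathcal I=\{i\mid p_i\ge\frac12\}$. Define
\[
C(y)=SPS+\Diag(q),\qquad S=\Diag(s),\qquad
(s_i,q_i)=\begin{cases}(p_i^{-1/2},\,0),&i\in\mathcal I,\\ (1,\,1-p_i),&i\notin\mathcal I.\end{cases}
\]
Then $C(y)$ is a correlation matrix.

\begin{lemma}\label{lem:gap}
For every $y\in\Omega$,
\[
\Delta(C(y),y)\le\sum_i\big(\tfrac52+5g+2(d_i)_-\big)F_i(y)^2 .
\]
\end{lemma}

\begin{proof}
Let $X=X(y)$, $C=C(y)$, $W=S-\Id$ and $\rho=\|P\|_2$. Since $X=\hat G+\Diag(d)$ and $y\in\Omega$, we have $\rho\le1+\frac32g$. The entry $W_{ii}$ vanishes for $i\notin\mathcal I$, while for $i\in\mathcal I$
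\begin{equation}\label{eq:W}
p_iW_{ii}^2=\frac{F_i^2}{(1+\sqrt{p_i})^2}\le\frac{2F_i^2}{(1+\sqrt2)^2}\le\frac{F_i^2}{2}.
\end{equation}
We have $SPS-P=WPS+PW$, $\|S\|_2\le\sqrt2$ and $\|PW\|^2=\sum_i(P^2)_{ii}W_{ii}^2\le\rho\sum_ip_iW_{ii}^2$. Hence
\[
\|SPS-P\|^2\le(1+\sqrt2)^2\|PW\|^2\le2\rho\sum_{i\in\mathcal I}F_i^2.
\]
The diagonal of $SPS-P$ vanishes outside $\mathcal I$, so this matrix is orthogonal to $\Diag(q)$. Thus
\begin{equation}\label{eq:g1}
\tfrac12\|C-P\|^2\le\rho\sum_{i\in\mathcal I}F_i^2+\tfrac12\sum_{i\notin\mathcal I}F_i^2 .
\end{equation}

Because $X_-P=0$, we have $\langle X_-,C\rangle=\langle X_-,B\rangle$ with $B=WPW+\Diag(q)\succeq0$. Also $X_-=P-\hat G-\Diag(d)\preceq(\rho+g)\Id-\Diag(d)$. Therefore
\begin{equation}\label{eq:g2}
\langle X_-,C\rangle\le\sum_i\big(\rho+g+(d_i)_-\big)B_{ii}.
\end{equation}
For $i\in\mathcal I$ we have $B_{ii}\le\frac12F_i^2$ by \eqref{eq:W}. For $i\notin\mathcal I$ we have $|F_i|>\frac12$, so $B_{ii}=|F_i|\le2F_i^2$. Add \eqref{eq:g1} and \eqref{eq:g2}. In both cases the coefficient of $F_i^2$ is at most $\frac12+2(\rho+g+(d_i)_-)$, and the bound on $\rho$ finishes the proof.
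\end{proof}

The unbounded factor $(d_i)_-$ in Lemma~\ref{lem:gap} is the one that Lemma~\ref{lem:step} absorbs. This yields a rate that is uniform over all of $\Omega$.

\begin{theorem}[Global linear rate]\label{thm:rate}
Let $G\in\sym^n$, $\omega\in[\frac12,1)$ and $y^0\in\Omega$, and put $\kappa=6(1+g)/(\omega(1-\omega))$. The sequence \eqref{eq:iter} satisfies, for all $k\in\N$,
\begin{equation}\label{eq:rate}
\E(y^{k+1})\le\Big(1-\frac1\kappa\Big)\E(y^k),\qquad
\|X^k_+-\overline Y\|^2\le2\E(y^k),\qquad
\|C(y^k)-\overline Y\|^2\le2\kappa\,\E(y^k).
\end{equation}
In particular, if $\diag(G)=e$, $X^0=G$, $\omega=\frac12$ and $0<\varepsilon<1$, then
\[
\|X^k_+-\overline Y\|\le\varepsilon\,\|G-\overline Y\|\qquad\text{for all }k\ge48\big(1+\|G-\Id\|_2\big)\ln(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
The iterates stay in $\Omega$ by Lemma~\ref{lem:step}. For $y\in\Omega$ we apply Lemmas~\ref{lem:dual}, \ref{lem:gap} and~\ref{lem:step}, and then \eqref{eq:descent}:
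\begin{equation}\label{eq:chain}
\E(y)\le\Delta(C(y),y)\le\frac{\frac92+6g}{\omega}\sum_i|h_iF_i|\le\kappa\big(\E(y)-\E(y+h)\big).
\end{equation}
This gives the first inequality in \eqref{eq:rate}, and the second is part of Lemma~\ref{lem:dual}. For the third, the optimality of $\overline Y$ and \eqref{eq:gap} give
\[
\tfrac12\|C(y)-\overline Y\|^2\le f(C(y))-f(\overline Y)\le\Delta(C(y),y)\le\kappa\,\E(y).
\]

In the special case, $y^0=0\in\Omega$ and $\kappa=24(1+g)$. The proof of Lemma~\ref{lem:dual} shows that $\min\theta=\frac12\|G\|^2-f(\overline Y)$. Hence $\E(0)=f(\overline Y)-\frac12\|G_-\|^2\le\frac12\|G-\overline Y\|^2$, and $\|X^k_+-\overline Y\|\le \exp(-k/(2\kappa))\,\|G-\overline Y\|$.
\end{proof}

The condition $y^0\in\Omega$ is easy to enforce. By \eqref{eq:phibounds}, $\partial\theta/\partial y_i\ge d_i-1$, so lowering to $1$ the diagonal entries of $X^0$ that exceed $1$ does not increase $\theta$.

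The step can also replace the line search in the method of Qi and Sun. Given $y^k$, choose $J_k$ in the Clarke Jacobian $\partial_CF(y^k)$. If $J_k$ is invertible, define $z^k$ by
\[
z^k_i=\min\big\{(y^k-J_k^{-1}F(y^k))_i,\ 1-G_{ii}\big\},
\]
and otherwise let $z^k=y^k$. Take as $y^{k+1}$ whichever of $z^k$ and $y^k+h(y^k)$ has the smaller value of $\theta$. Each iteration needs one linear system and two spectral decompositions.

\begin{corollary}[A Newton method with a global rate]\label{cor:newton}
If $\omega\in[\frac12,1)$ and $y^0\in\Omega$, this sequence satisfies \eqref{eq:rate} and converges $Q$-quadratically to $\overline y$.
\end{corollary}

\begin{proof}
Both candidates lie in $\Omega$, and $\E(y^{k+1})\le\E(y^k+h(y^k))$. So \eqref{eq:chain} gives \eqref{eq:rate} as before, and $y^k\to\overline y$.

The map $F$ is strongly semi-smooth and every element of $\partial_CF(\overline y)$ is positive definite; see \cite{QiSun}, in particular Proposition~3.6. Hence, for large $k$, the matrix $J_k$ is invertible and $\|y^k-J_k^{-1}F(y^k)-\overline y\|=O(\|y^k-\overline y\|^2)$. Also, near $\overline y$ the error $\E(y)$ lies between two positive multiples of $\|y-\overline y\|^2$. Since $\diag(X(\overline y))\le\diag(\overline Y)=e$, the truncation in $z^k$ does not increase the distance to $\overline y$. Thus $\E(y^{k+1})\le\E(z^k)=O(\|y^k-\overline y\|^4)$, which proves the claim.
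\end{proof}

We now return to the original iteration \eqref{eq:abh}. Strict complementarity means that $\overline X=X(\overline y)$ is nonsingular.

\begin{theorem}[Local behavior]\label{thm:local}
Assume that $\overline X$ is nonsingular. Let $\chi=\|\overline X\|_2\|\overline X^{-1}\|_2$, $D=\Diag(\diag(V(\overline X)))$ and $\|v\|_D=(v^TDv)^{1/2}$. For every $\omega\in(0,1]$ and every $y^0$, the sequence \eqref{eq:iter} satisfies
\[
\|y^{k+1}-\overline y\|_D\le\Big(1-\frac{2\omega}{1+\chi}+o(1)\Big)\|y^k-\overline y\|_D\qquad\text{as }k\to\infty.
\]
For $\omega=1$, its steps coincide with \eqref{eq:abh} for all large $k$. Iteration \eqref{eq:abh} itself converges from all starting points close enough to $\overline y$, with asymptotic factor at most $(\chi-1)/(\chi+1)$.
\end{theorem}

\begin{proof}
The matrix $D$ is positive definite because $\diag(\overline X_+)=e$. Near $\overline y$ the eigenvalues of $X(y)$ stay away from zero, so $F$ and $V(X(y))$ are smooth there. As $h$ is continuous and $h(\overline y)=0$, each $\phi_i$ is affine between $0$ and $h_i(y)$ for $y$ near $\overline y$. So $h_i(y)=-\omega F_i(y)/V(X(y))_{ii}$, which for $\omega=1$ is the step \eqref{eq:abh2}. Since $F(\overline y)=0$, the derivative of $y\mapsto y+h(y)$ at $\overline y$ is $\Id-\omega D^{-1}J$, where $J=F'(\overline y)$.

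Let $(\lambda_a,u_a)$ be the eigenpairs of $\overline X$ and $r=\rank\overline Y$. For $v\in\R^n$ put $T_{al}=u_a^T\Diag(v)u_l$. The identity $v^TDv=\|V(\overline X)\Diag(v)\|^2$ and the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia} give
\begin{equation}\label{eq:forms}
v^TDv=\sum_{a,l\le r}T_{al}^2+\sum_{a\le r<l}T_{al}^2,\qquad
v^TJv=\sum_{a,l\le r}T_{al}^2+\sum_{a\le r<l}\frac{2\lambda_a}{\lambda_a+|\lambda_l|}\,T_{al}^2 .
\end{equation}
So $D^{-1}J$, which is self-adjoint for $\|\cdot\|_D$, has its eigenvalues in $[2/(1+\chi),\,2\chi/(1+\chi)]$. As $\omega\le1$, the operator norm of $\Id-\omega D^{-1}J$ for $\|\cdot\|_D$ is at most $1-2\omega/(1+\chi)$. All claims follow, because $y^k\to\overline y$.
\end{proof}

For comparison, the derivative of the alternating projections map at $\overline y$ is $\Id-J$. By \eqref{eq:forms}, $e^TJe=r$. So its spectral radius is at least $1-r/n$, however well conditioned $\overline X$ may be.

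%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first show that the minimum in \eqref{eq:min} cannot be dropped.

\begin{theorem}[Failure of the original iteration]\label{thm:cycle}
{\rm(i)} For all sufficiently large $L$, iteration \eqref{eq:abh} with
\[
X^0=G=\begin{pmatrix}1&L&14+2L&0\\ L&1&0&14-2L\\ 14+2L&0&1&L\\ 0&14-2L&L&1\end{pmatrix}
\]
is well defined and approaches a cycle of period four, and $\|\diag(X^k_+)-e\|_\infty\ge\frac12$ for all $k\ge1$.

{\rm(ii)} There is a correlation matrix such that every neighborhood of it contains a matrix $\widetilde G$, with unit diagonal and off-diagonal entries in $(-1,1)$, for which iteration \eqref{eq:abh} started at $\widetilde G$ is well defined and $X^k_+$ does not converge.
\end{theorem}

\begin{proof}
(i) Let $X$ have the off-diagonal part of $G$ and the diagonal $(\alpha+\delta,\alpha-\delta,\alpha+\delta,\alpha-\delta)$. Conjugation by $\frac1{\sqrt2}\left(\begin{smallmatrix}\Id&\Id\\ \Id&-\Id\end{smallmatrix}\right)$ splits $X$ into the two blocks
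\[
B_\pm=(\alpha\pm14)\Id+\begin{pmatrix}\delta\pm2L&L\\ L&-(\delta\pm2L)\end{pmatrix}.
\]
For any scalar function $\psi$ and $j=1,2$, both $\psi(X)_{jj}$ and $\psi(X)_{j+2,j+2}$ equal the average of the $j$-th diagonal entries of $\psi$ applied to the two blocks. So \eqref{eq:abh} preserves this form of the diagonal. We use the coordinates
\[
\mu=\alpha+\sqrt5L,\qquad\nu=14+c\delta,\qquad\text{where }c=2/\sqrt5 .
\]
The larger eigenvalue of $B_\pm$ is
\[
\eta_\pm=\alpha\pm14+\sqrt{(2L\pm\delta)^2+L^2}=\mu\pm\nu+O(1/L),
\]
and the squared coordinates of its unit eigenvector are
\[
(a_{\pm,1},a_{\pm,2})=\tfrac12(1\pm c,\,1\mp c)+O(1/L).
\]
The error terms do not depend on $\mu$. They are smooth functions of $(\nu,1/L)$, so they and their $\nu$-derivatives are $O(1/L)$ uniformly for bounded $\nu$.

For large $L$, the smaller eigenvalue of each block is negative at $X^0$ and on any fixed bounded set of pairs $(\mu,\nu)$. There the step \eqref{eq:abh2} changes the $j$-th diagonal entry by
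\[
\frac{2-\sum a_{\pm,j}\eta_\pm}{\sum a_{\pm,j}}=-\mu+\frac{2-\sum a_{\pm,j}(\eta_\pm-\mu)}{\sum a_{\pm,j}},
\]
where the sums run over the signs with $\eta_\pm>0$. Up to $O(1/L)$, the two changes are $2-\mu-c\nu$ and $2-\mu+c\nu$ if both eigenvalues are positive. They are $4/(1\pm c)-\eta_\pm$ and $4/(1\mp c)-\eta_\pm$ if only $\eta_\pm$ is positive. Using $c^2=\frac45$, we obtain the next iterate:
\begin{equation}\label{eq:model}
(\mu',\nu')=O(1/L)+\begin{cases}(2,\ \nu/5),&\eta_+>0,\ \eta_->0,\\ (20-\nu,\ \nu-16),&\eta_+>0>\eta_-,\\ (20+\nu,\ \nu+16),&\eta_->0>\eta_+.\end{cases}
\end{equation}

Consider the four disjoint rectangles
\[
\mathcal R_\pm=\{1.9\le\mu\le2.1,\ 2.5\le\pm\nu\le3\},\qquad
\mathcal T_\pm=\{16.9\le\mu\le17.6,\ 12.9\le\mp\nu\le13.6\}.
\]
For large $L$, only $\eta_\pm$ is positive on $\mathcal R_\pm$. Both eigenvalues are positive on $\mathcal T_\pm$ and at $X^0$, where $\nu=14$. By \eqref{eq:model}, $X^0$ is mapped into the interior of $\mathcal R_+$, and in the chain
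\begin{equation}\label{eq:loop}
\mathcal R_+\to\mathcal T_+\to\mathcal R_-\to\mathcal T_-\to\mathcal R_+
\end{equation}
each rectangle is mapped into the interior of the next.

On each rectangle the image depends only on $\nu$. Four steps therefore define a map of $[2.5,3]$ into itself, with derivative $\frac1{25}+O(1/L)$. It is a contraction, and its fixed point gives the limit cycle. On $\mathcal R_\pm$ some diagonal entry of $X_+$ is at most $5.1(1-c)/4+O(1/L)<\frac12$. On $\mathcal T_\pm$ the trace of $X_+$ exceeds $33$. This proves (i).

(ii) Fix $L$ and $G$ as in (i). For an integer $N\ge2$, let $\tau=1/N$ and $\Pi=\Id_N-\tau ee^T$. For $\varepsilon>0$ define
\[
\widetilde G=(1-\varepsilon)\,ee^T\otimes\Id_4+\varepsilon\big(\Id_{4N}+\Pi\otimes\hat G\big).
\]
This matrix has unit diagonal. Its off-diagonal entries lie in $(-1,1)$ for small $\varepsilon$, and it tends to the correlation matrix $ee^T\otimes\Id_4$ as $\varepsilon\to0$. For $y\in\R^4$,
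\[
\widetilde X:=\widetilde G+\varepsilon\Id_N\otimes\Diag(y)=\varepsilon\,\Pi\otimes X(y)+(\Id_N-\Pi)\otimes\big((1-\varepsilon)N\Id_4+\varepsilon\Diag(e+y)\big),
\]
where $X(y)$, and $F(y)$ below, refer to the $4\times4$ problem.

Let $\mathcal Y$ be the compact set consisting of $y=0$ and the points of the four rectangles. For small $\varepsilon$, the last factor above is positive definite on $\mathcal Y$. The diagonal entries of $\widetilde X_+$ are then $1+\varepsilon((1-\tau)F_j(y)+\tau y_j)$, and those of $V(\widetilde X)$ are $(1-\tau)V(X(y))_{jj}+\tau$. So \eqref{eq:abh2} preserves the form of $\widetilde X$ and acts on $y$ by
\[
y_j'=y_j-\frac{(1-\tau)F_j(y)+\tau y_j}{(1-\tau)V(X(y))_{jj}+\tau}.
\]
This map does not depend on $\varepsilon$. As $N\to\infty$, it converges uniformly on $\mathcal Y$ to the map in (i), because $V(X(y))_{jj}$ is bounded away from zero there. For a fixed large $N$, the orbit of $y=0$ therefore follows \eqref{eq:loop} forever. The trace of $X(y^k)_+$ is alternately below $6$ and above $33$, so the component $\varepsilon\,\Pi\otimes X(y^k)_+$ of $\widetilde X^k_+$ does not converge.
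\end{proof}

The remaining examples concern the sharpness of Theorems~\ref{thm:global} and~\ref{thm:rate}.

\begin{example}[The rate and the range of $\omega$]\label{ex:two}
Let $n=2$ and $G_{12}=g>1$. Then $\overline X$ has diagonal $(2-g)e$ and eigenvalues $2$ and $2-2g$. By symmetry and \eqref{eq:forms}, $v=(1,-1)^T$ is an eigenvector of $D^{-1}J$ with eigenvalue $2/g$. As $y\to\overline y$ along $v$,
\[
\frac{\E(y+h(y))}{\E(y)}\to\Big(1-\frac{2\omega}{g}\Big)^2\ge1-\frac{4\omega}{g}.
\]
Thus the constant $\kappa$ in Theorem~\ref{thm:rate} must grow linearly with $g$. For $\omega=1$ the limit tends to $1$ as $g\downarrow1$, so the full step has no rate that is uniform for bounded $g$. For $\omega>1$ the step is still defined near $\overline y$, and if $1<g<\omega$ it increases $\theta$ along $v$. So the range of $\omega$ for which Theorem~\ref{thm:global} gives descent cannot be enlarged.
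\end{example}

\begin{example}[Alternating projections]\label{ex:star}
Let $\mathcal L$ be the Laplacian of the star with $n\ge3$ vertices. Its distinct eigenvalues are $0$, $1$ and $n$, and its kernel is spanned by $e$. Let $\hat G$ be $2n$ times the adjacency matrix, so that $g=2n\sqrt{n-1}$. The matrix $n\Id-2n\mathcal L$ has off-diagonal part $\hat G$ and positive part $ee^T$, so it equals $\overline X$.

By \eqref{eq:forms}, $D=\Id/n$ and the distinct eigenvalues of $J$ are $1/n$ and $1/n^2$. The derivative of the alternating projections map thus has spectral radius $1-n^{-2}\ge1-(2/g)^{4/3}$. Hence that method admits no factor $1-\gamma/(1+g)$ with an absolute constant $\gamma>0$, even locally. For \eqref{eq:iter} the spectral radius is $1-\omega/n$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The diagonal iteration of \cite{ABH} converges locally under strict complementarity, but it does not converge globally. Minimizing its update over all ranks restores global convergence at the same order of cost, and extends it to semidefinite least squares under assumption (A). For the nearest correlation matrix problem, the half step has a global linear rate controlled by $\|\hat G\|_2$ alone.

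These results bound numbers of iterations, and we have not compared running times. The norm $\|\hat G\|_2$ can itself grow with the dimension, up to $n-1$ for entries in $[-1,1]$. It remains open whether an explicit rate like that of Theorem~\ref{thm:rate} holds for other constraint maps satisfying (A), and whether the step \eqref{eq:step} can be accelerated so that $1+\|\hat G\|_2$ is replaced by its square root.

\end{document}
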